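# Sharp bounds for spurious coefficients in misspecified logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A logistic model is fitted to a binary response which depends, in an arbitrary way, on only some of the predictors. The other predictors are known to receive zero coefficients in the Kullback–Leibler projection when their regression on the relevant ones is exactly linear. We determine how large these coefficients can be when that regression is at a small distance $\delta$ from linearity. Let $L$ be, up to an additive constant, the logarithm of the inverse minimal risk. Under a conditional small-ball assumption, the worst case has order $\delta L/\log L$ below a threshold $\delta\asymp(\log L)/L$ and order $\delta L$ above it. The bounds are dimension-free, need only first moments and are attained by probit models. For log-concave relevant predictors the dependence on $L$ disappears, and no design with subexponential residuals improves on the resulting order $\delta$. We deduce that an approximate form of Ruud's condition gives approximate proportionality of the true and projected parameters, which answers a question of Kubkowski and Mielniczuk.

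**Keywords:** misspecification, logistic regression, Kullback–Leibler projection, inactive predictors, approximate linearity

*AMS Subject Classification*: Primary 62J12, Secondary 62F35

## 1. Introduction

Let $Y\in\{0,1\}$ be a response and let $X=(1,\tilde X^T)^T$, where the random predictors $\tilde X=(\tilde X_1^T,\tilde X_2^T)^T\in\mathbb R^p$ are split into blocks of dimensions $k$ and $p-k$. Suppose that the second block is inactive:

$$P(Y=1|X)=\pi(\tilde X_1),\qquad \pi:\mathbb R^k\to(0,1). \tag{1}$$

This covers the binary model $P(Y=1|X)=q(X^T\beta)$ with an unknown response function $q$ and $\beta=(\beta_0,\tilde\beta_1^T,0^T)^T$. A fit with the logistic response $q_L(x)=1/(1+e^{-x})$ estimates the Kullback–Leibler (KL) projection $\beta^*=(\beta_0^*,\tilde\beta_1^{*T},\tilde\beta_2^{*T})^T$, which minimizes

$$R(b)=E\{\log(1+e^{X^Tb})-YX^Tb\}. \tag{2}$$

Selection procedures based on this loss recover the support $t^*$ of $\beta^*$ rather than the true active set $t$ (see [10]). Thus $\tilde\beta_2^*$ is a spurious effect which persists at every sample size.

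The first main result of Kubkowski and Mielniczuk [8, Theorem 3.1] says that $\tilde\beta_2^*=0$ if $\tilde X_2-A\tilde X_1$ is independent of $\tilde X_1$ for some matrix $A$. It is now known that linearity of $E(\tilde X_2|\tilde X_1)$ suffices; see [9] and, for general likelihoods, Shah and Bühlmann [16]. When $\tilde X_1$ is the true index, this is the theorem of Ruud [15] and Li and Duan [11] that the slopes satisfy $\tilde\beta^*=\eta\tilde\beta$. Conditions for $\eta>0$ are given in [8] and [2]. All these results require exact linearity, although in high dimensions it is approximate linearity that is typical [7]. Whether a relaxed form of Ruud's condition yields approximate proportionality is posed as an open question in [8, Section 6].

Some approximate results are available. Goldstein and Wei [5] bound the bias of a least squares type estimator for i.i.d. predictors in terms of their distance from normality. Erdogdu, Bayati and Dicker [4] compare logistic and least squares coefficients for sub-Gaussian designs under conditional moment assumptions, when the parameter is well spread. Their error grows with the norm of the parameter. One can also bound a coefficient by its score divided by an assumed lower bound on the curvature of the risk, as in [6]. The difficulty is that this curvature tends to zero when the signal is strong or the response is rare.

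Our aim is to replace the theorem of [8] by a sharp inequality, with no assumption on curvature, on $\pi$ or on the distribution of $\tilde X_1$. Section 2 introduces the measure of nonlinearity and two lemmas. In Section 3 we prove the inequality (Theorem 3.1) and show that probit models attain it (Theorem 3.3). For log-concave $\tilde X_1$ we then find, design by design, the order of the largest spurious coefficient over all responses (Theorem 3.6). The approximate version of Ruud's theorem is Theorem 3.7. Section 4 contains examples and Section 5 concludes. The lemmas are proved in the Appendix.

## 2. Preliminaries

Throughout, $|\cdot|$ is the Euclidean norm, $E|X|<\infty$, and $\tilde X$ is not concentrated on an affine hyperplane. The letters $c,C$ denote positive absolute constants which may change between occurrences. The risk is strictly convex, and it is coercive because $R(b)\ge E\min(\pi,1-\pi)|X^Tb|$. Hence $\beta^*$ exists and is the unique solution of the normal equations

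$$E(Y-Q)X=0,\qquad\text{where } V=X^T\beta^*,\quad Q=q_L(V). \tag{3}$$

The logarithms of $q_L$ and $q_L'=q_L(1-q_L)$ are 1-Lipschitz (cf. [1]), so

$$e^{-|y|}\le \frac{q_L(x+y)}{q_L(x)}\le e^{|y|},\qquad e^{-|y|}\le \frac{q_L'(x+y)}{q_L'(x)}\le e^{|y|}. \tag{4}$$

Fix any norm $\|\cdot\|$ on $\mathbb R^{p-k}$. For $1\le r\le\infty$ we measure nonlinearity by

$$\delta_r=\sup_{\|v\|=1}\ \inf_{\ell\text{ affine}}\big\|E(v^T\tilde X_2|\tilde X_1)-\ell(\tilde X_1)\big\|_{L^r}. \tag{5}$$

A finite infimum is attained, since affine functions form a finite-dimensional space.

Put $\xi=\tilde X_2-E(\tilde X_2|\tilde X_1)$. Shrinking $\tilde X_2$ decreases $\delta_r$ and inflates $\tilde\beta_2^*$, so a normalization is needed. We use a conditional version of the small-ball assumption of [13]: for some $s>0$,

$$P(v^T\xi\ge1\,|\,\tilde X_1)\ge s\quad\text{a.s., for each } v \text{ with }\|v\|=1. \tag{6}$$

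Under the independence assumption of [8], all $\delta_r$ vanish and (6) holds for a suitable norm. Indeed, for $|u|=1$ the variable $u^T\xi$ is centred and nondegenerate, so $P(u^T\xi>\tau)>\tau$ for some $\tau>0$. This condition is open in $u$, and compactness gives a common $\tau$. Take $\|\cdot\|=\tau|\cdot|$ and $s=\tau$.

Write $R^*=R(\beta^*)\le\log2$, $\rho=E|Y-Q|$, $w=Eq_L'(V)$ and

$$L=4+\log\frac1{R^*},\qquad \Lambda=1+\inf_{K>0}\frac{L+\log(2L)+e^{K-1}}{K}. \tag{7}$$

The choice $K=\log L$ gives $\Lambda\le3L/\log L$. The choice $K=\log(L/\log L)$ gives $\Lambda\le(1+o(1))L/\log L$ as $L\to\infty$. Finally, let $H(x)=\log(1+e^{-x})+xq_L(-x)$. This is the entropy of a Bernoulli variable with mean $q_L(x)$, and it is even in $x$.

The first lemma compares the mean residual with the mean curvature. Related estimates for misspecified fits appear in [3] under regularity assumptions on the design. Here none are needed.

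LEMMA 2.1 *We have $H(x)\le(|x|+4)q_L'(x)$ for all $x$. Moreover,*
$$\rho\le R^*=EH(V)\le2Lw\qquad\text{and}\qquad\rho\le\Lambda w.$$

LEMMA 2.2 *Let $E\zeta=0$, $P(\zeta\ge1)\ge s$ and $P(\zeta\le-1)\ge s$. For $x\in\mathbb R$ and $g>0$ put $F(z)=q_L(x+gz)$ and $\kappa=E\zeta F(\zeta)$. Then, for $|z|\le1$:*

*(a) $E|F(\zeta)-F(z)|\le\kappa/s$;*

*(b) both $Eq_L'(x+g\zeta)$ and $q_L'(x+gz)$ are at most $(1+\frac1{2g})\kappa/s$;*

*(c) $EF(\zeta)\le(2+\frac1g)\kappa/s+\frac1gE\log(1+e^{x+g\zeta})$.*

## 3. Main results

### 3.1. *General case*

Let $\beta^\circ$ be the KL projection on $(1,\tilde X_1)$ alone, completed with zeros. Define

$$B_r=\frac{3\delta_r}{s\,(R^*)^{1/r}}\cdot\frac{L}{(\log L)^{1-1/r}},\qquad\text{so that}\quad B_\infty=\frac{3\delta_\infty L}{s\log L}. \tag{8}$$

THEOREM 3.1 *Assume (1) and (6), and let $1\le r\le\infty$.*

*(i) If $B_r\le1/2$, then $\|\tilde\beta_2^*\|\le B_r$.*

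*(ii) If $\delta_\infty\le s/4$, then $\|\tilde\beta_2^*\|\le7\delta_\infty L/s$.*

*(iii) Suppose that, for $\|v\|=1$, the conditional law of $v^T\xi$ given $\tilde X_1$ is normal with variance at least one. Then $\|\tilde\beta_2^*\|\le\Lambda\delta_\infty$, with no restriction on $\delta_\infty$.*

*(iv) If $\delta_r<\infty$, the mean Bernoulli KL divergence between the full and the reduced fit satisfies*
$$E\,\mathrm{KL}\big(Q,q_L(X^T\beta^\circ)\big)=R(\beta^\circ)-R^*\le\delta_r\|\tilde\beta_2^*\|\,R(\beta^\circ)^{1-1/r}.$$

For $\delta_r=0$ we get $\beta^*=\beta^\circ$, so the result contains [8, Theorem 3.1].

*Proof.* Let $g=\|\tilde\beta_2^*\|$. We may assume that $g>0$ and $\delta_r<\infty$, with $r=\infty$ in (ii) and (iii). Put $v=\tilde\beta_2^*/g$ and $\zeta=v^T\xi$. Let $m=E(v^T\tilde X_2|\tilde X_1)-\ell(\tilde X_1)$, where $\ell$ is optimal in (5). Then $Z=m+\zeta$ is a linear function of $X$, and

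$$V=h+gZ,\qquad h \text{ an affine function of }\tilde X_1. \tag{9}$$

By (1), $EY\zeta=0$, and by (3), $E(Y-Q)Z=0$. Hölder's inequality and $|Y-Q|\le1$ therefore give

$$\kappa:=EQ\zeta=E(Y-Q)m\le\delta_r\rho^{1-1/r}. \tag{10}$$

For $m=0$ this is the identity behind the exact results in [8, 16].

Apply Lemma 2.2 conditionally on $\tilde X_1$ with $x=h+gm$. Conditioning also on $Y$ does not change the law of $\zeta$. On $\{Y=0\}$ we have $|Y-Q|=q_L(x+g\zeta)$, and the loss is $\log(1+e^{x+g\zeta})$. On $\{Y=1\}$ the same holds with $(-x,-\zeta)$ in place of $(x,\zeta)$, and this replacement leaves $E\{\zeta q_L(x+g\zeta)|\tilde X_1\}$ unchanged. Averaging parts (b) and (c) yields

$$w\le\Big(1+\frac1{2g}\Big)\frac\kappa s,\qquad \rho\le\Big(2+\frac1g\Big)\frac\kappa s+\frac{R^*}g. \tag{11}$$

(i) By (10) and Lemma 2.1, $\kappa/(sw)\le\delta_r\Lambda^{1-1/r}(2L/R^*)^{1/r}/s\le B_r$. Hence

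$$1\le\Big(1+\frac1{2g}\Big)B_r. \tag{12}$$

For $B_r\le1/2$ this implies $g\le B_r$.

(ii) If $g<1$, then (12) gives $g\le3B_\infty/2\le7\delta_\infty L/s$. If $g\ge1$, then $R^*\le2Lw\le3L\kappa/s$. Insert this and $\kappa\le\delta_\infty\rho$ in the second inequality of (11) and divide by $\rho>0$:
$$1\le\frac{\delta_\infty}s\Big(2+\frac{1+3L}g\Big).$$
Since $\delta_\infty/s\le1/4$, we obtain $g\le(2+6L)\delta_\infty/s\le7\delta_\infty L/s$.

(iii) Stein's identity [17] gives $\kappa=gE\{\mathrm{Var}(\zeta|\tilde X_1)q_L'(V)\}\ge gw$. On the other hand $\kappa\le\delta_\infty\Lambda w$ by (10) and Lemma 2.1.

(iv) By (3), $Y$ can be replaced by $Q$ in (2), which proves the equality. Put $Q^\circ=q_L(X^T\beta^\circ)$. The residual $Y-Q^\circ$ is orthogonal to $1$, $\tilde X_1$ and $\zeta$. Convexity of $R$ thus gives
$$R(\beta^\circ)-R^*\le E(Y-Q^\circ)X^T(\beta^*-\beta^\circ)=gE(Y-Q^\circ)m.$$
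Finish as in (10), using the fact that the absolute residual never exceeds the logistic loss. ■

*Remark* 3.2 In (i), condition (6) may fail on an event in $\sigma(\tilde X_1)$, depending on $v$, of probability at most $R^*/L$, provided that $B_r$ is doubled. Such an event contributes at most $R^*/(4L)\le w/2$ to $w$, and it contributes a nonnegative amount to $\kappa$.

We next show that the logarithmic factors are necessary, already for two predictors and the probit response $\Phi$. Here the norm is the absolute value. Condition (6) holds with $s=1/2$ when $\xi$ is an independent symmetric random sign, and with $s=\Phi(-1)$ when it is an independent standard normal variable.

THEOREM 3.3 *Let $T$ be sufficiently large and consider either of the following cases:*

*(a) $0<g\le1$, and $\xi$ is a symmetric sign or standard normal;*

*(b) $\log T\le g\le T/100$, and $\xi$ is a symmetric sign.*

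*There is a probit model $P(Y=1|X_1,X_2)=\Phi(\lambda X_1)$, with residual $\xi$ independent of $X_1$, such that $\beta_2^*=g$ and $T/2\le L\le T$. In case (a), uniformly in $g$ as $T\to\infty$,*
$$L=(1+o(1))T,\qquad\delta_\infty\le(1+o(1))\frac{g\log T}T,\qquad B_r\le Cg\quad(1\le r\le\infty).$$
*In case (b), $\delta_\infty\le6g/T$.*

Thus Theorem 3.1(i) has the right order for every $r$, as does part (ii). The factor $\Lambda$ in part (iii) is asymptotically exact, including its constant.

*Proof.* Put $\lambda=2/\sqrt T$. Let $u=\log T$ in case (a) and $u=5g$ in case (b). Take independent $\xi$, a symmetric sign $S$, and $J\in\{0,1\}$ with $P(J=1)/P(J=0)=\omega$. Define
$$X_1=S\{(1-J)T+Ju\},\qquad X_2=\xi-dSJ.$$
We choose $\omega>0$ and $d\in[0,1]$ so that $(0,1,g)^T$ solves (3).

The model is invariant under $(X_1,X_2,Y)\mapsto(-X_1,-X_2,1-Y)$. So the intercept equation holds, and the other two can be evaluated given $S=1$. Set $A_j(x)=E\xi^jq_L(g\xi-x)$ for $j=0,1$, and
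$$\rho_0=A_0(T)-\Phi(-\lambda T),\qquad\rho_1=\Phi(-\lambda u)-A_0(u-gd).$$
Given $S=1$, the mean residuals for $J=0$ and $J=1$ are $\rho_0$ and $-\rho_1$. The two equations are $T\rho_0=\omega u\rho_1$ and $A_1(T)=\omega\{d\rho_1-A_1(u-gd)\}$. When $\rho_0,\rho_1>0$, they are equivalent to

$$\omega=\frac{T\rho_0}{u\rho_1},\qquad d=d_0+\frac{A_1(u-gd)}{\rho_1},\qquad\text{where } d_0=\frac{uA_1(T)}{T\rho_0}. \tag{13}$$

Let $\psi(g)=Ee^{g\xi}$. By symmetry, $A_1(x)=\frac12E\,\xi\int_{-g\xi}^{g\xi}q_L'(y-x)\,dy$ and $\psi'(g)=E\xi\sinh(g\xi)$. Both $q_L(y)$ and $q_L'(y)$ are at most $e^y$, so

$$0<A_0(x)\le e^{-x}\psi(g),\qquad0<A_1(x)\le e^{-x}\psi'(g). \tag{14}$$

At $x=T$ both upper bounds are asymptotic equalities, uniformly in $g$. Indeed, $q_L(y)/e^y$ and $q_L'(y)/e^y$ tend to one uniformly on $y\le-T/2$. The event $\{|g\xi|>T/2\}$ is empty for signs. For normal $\xi$ it carries a vanishing fraction of $\psi(g)$ and $\psi'(g)$, since $g\le1$, $\sinh(g|\xi|)\le g\sinh|\xi|$ and $\psi'(g)\ge g$. As $\Phi(-\lambda T)\le e^{-2T}$, it follows that
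$$\rho_0=(1+o(1))e^{-T}\psi(g),\qquad d_0=(1+o(1))\frac uT\,\frac{\psi'(g)}{\psi(g)}.$$
The last ratio is $\tanh g$ for signs and $g$ in the normal case.

The following estimates are uniform in $d\in[0,1]$.

- In case (a), $\Phi(-\lambda u)\to1/2$ and $d_0\asymp g(\log T)/T$. By (14), $A_0(u-gd)\le C/T$ and $A_1(u-gd)\le Cg/T$.
- In case (b), $\Phi(-\lambda u)\ge ce^{-\lambda^2u^2}\ge ce^{-g}$ and $d_0=(5+o(1))g/T$. By (14), both $A_j(u-gd)$ are at most $e^{-3g}\le T^{-2}e^{-g}$.

In each case $\rho_1=(1+o(1))\Phi(-\lambda u)>0$ and $A_1(u-gd)/\rho_1=o(d_0)$. The right side of the equation for $d$ in (13) is therefore a continuous map of $[0,1]$ into itself. It has a fixed point $d=(1+o(1))d_0$. Define $\omega$ by (13). Then $\beta^*=(0,1,g)^T$, and $\omega\le CTe^{-T+2g}\to0$.

It remains to compute the risk. Given $S=1$ and $J$, the expected loss is the conditional mean of $\log(1+e^{-V})+\Phi(-\lambda X_1)V$. For $J=0$ this is $O(\rho_0)$. For $J=1$ it is $o(\rho_1)+\Phi(-\lambda u)(u-gd)\asymp u\rho_1$. Hence
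$$R^*\asymp T\rho_0\asymp Te^{-T}\psi(g),\qquad L=T-\log\psi(g)-\log T+O(1).$$
This proves the claims about $L$. Finally, $E(X_2|X_1)=-dSJ$, so $\delta_r\le d\,\omega^{1/r}$. This gives both bounds on $\delta_\infty$. In case (a) we have $\omega\asymp R^*/\log T$, and substitution in (8) gives $B_r\le Cg$. ■

COROLLARY 3.4 *Let $W(\delta,T)$ be the supremum of $\|\tilde\beta_2^*\|$ over all dimensions, norms and models (1) satisfying (6) with $s=1/2$, $\delta_\infty\le\delta$ and $L\le T$. For sufficiently large $T$,*
$$\frac{\delta T}{2\log T}\le W(\delta,T)\le\frac{6\delta T}{\log T}\qquad\text{if }\ 0<\delta\le\frac{\log T}{12T},$$
$$\frac{\delta T}6\le W(\delta,T)\le14\,\delta T\qquad\text{if }\ \frac{6\log T}T\le\delta\le0.06.$$

*Proof.* The upper bounds are Theorem 3.1(i) and (ii). For the lower bounds use Theorem 3.3 with a random sign, taking $g=\delta T/(2\log T)$ and $g=\delta T/6$, respectively. ■

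The active predictor in Theorem 3.3 has large gaps in its support. A log-concave density excludes this, and the dependence on $L$ then disappears. We need one more lemma.

LEMMA 3.5 *If a random variable $h$ is constant or has a log-concave density, then*
$$\min\{Eq_L(h),\ Eq_L(-h),\ Ee^{-0.8|h|}\}\le C\,Eq_L'(h).$$

THEOREM 3.6 *Fix the distribution of $\tilde X$, and let $\Gamma=\sup_\pi\|\tilde\beta_2^*\|$, the supremum being over all responses (1).*

*(i) If $\tilde X_1$ has a log-concave density, (6) holds and $\delta_\infty\le cs$, then $\Gamma\le C\delta_\infty/s$.*

*(ii) Let $\tilde X_1$ have any distribution. If $E(e^{|v^T\xi|/\sigma}|\tilde X_1)\le2$ a.s. for each $\|v\|=1$, and $\delta_\infty\le\sigma$, then $\Gamma\ge c\delta_\infty/\sigma^2$.*

When both parts apply, $\Gamma$ has order $\delta_\infty$ for fixed $s$ and $\sigma$. In particular, the supremum norm is the correct measure of nonlinearity for a bound that is uniform in the response.

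*Proof.* Write $\delta=\delta_\infty$.

(i) Assume $g>0$ and use (9)–(11) with $r=\infty$. We may suppose $\delta\le s\le1$. Put $D=Q-q_L(h)$ and $w_0=Eq_L'(h)$. Note that $DZ\ge0$ and $EDZ=\kappa+EDm$. Lemma 2.2 with $z=-m$ gives

$$E|D|\le\frac\kappa s,\qquad w_0\le\Big(1+\frac1{2g}\Big)\frac\kappa s,\qquad EDZ\le2\kappa. \tag{15}$$

We claim that

$$\rho\le C(1+1/g)\kappa/s. \tag{16}$$

As $EY=EQ$, we have $\rho\le2\min(EQ,1-EQ)$. If one of the first two terms in Lemma 3.5 is at most $Cw_0$, then $\rho\le Cw_0+2E|D|$, and (16) follows.

Otherwise $Ee^{-0.8|h|}\le Cw_0$, and we use the pointwise bound
$$H(V)\le C\{e^{-0.8|h|}+D(V-h)\}.$$
To verify it, recall that $H(V)\le(|V|+4)q_L'(V)$. If $|V-h|\le1+|h|/10$, then $|V|\ge0.9|h|-1$, so $H(V)\le Ce^{-8|V|/9}\le Ce^{-0.8|h|}$. If not, then $|V|+4\le11|V-h|$, and $|D|\ge(1-e^{-1})q_L'(V)$ by (4).

Taking expectations and using (15), we get $R^*\le C(1+1/g+g)\kappa/s$. For $g\le1$, (16) now follows from $\rho\le R^*$. For $g>1$ it follows from the second inequality in (11).

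Combining (16) with $\kappa\le\delta\rho$ gives $1\le C(1+1/g)\delta/s$. For $\delta/s$ small enough this means $g\le2C\delta/s$.

(ii) We compare two rare responses which have the same moments against $(1,\tilde X_1)$. The use of rare responses is suggested by the imbalanced limit of Owen [14].

Let $\delta>0$. Choose $v$ with $\|v\|=1$ whose optimal residual $m$ in (5) has $\|m\|_{L^\infty}>\delta/2$, and put $Z=m+v^T\xi$. There is a bounded $f=f(\tilde X_1)$ with
$$Ef=0,\qquad Ef\tilde X_1=0,\qquad E|f|=1,\qquad Efm\ge\delta/2.$$
To see this, consider the functional $f\mapsto Efm$ on the bounded functions satisfying the first two constraints, with the $L^1$ norm. By the Hahn–Banach theorem it is represented by some $m'(\tilde X_1)$ whose $L^\infty$ norm equals the norm of the functional. The map $f\mapsto Ef(m-m')$ vanishes on the common kernel of the $k+1$ constraints, so it is a linear combination of them. Thus $m-m'$ is affine, and $\|m'\|_{L^\infty}>\delta/2$ by optimality of $m$.

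For small $\varepsilon>0$, both $\pi_\pm=\varepsilon(1+|f|\pm f)$ take values in $(0,1)$. Denote their fits by $V_\pm,Q_\pm$ and their coefficients of $\tilde X_2$ by $\gamma_\pm$. By (3), $EQ_\pm=2\varepsilon$ and $E(Q_+-Q_-)X=2\varepsilon EfX$. Consequently
$$E(Q_+-Q_-)Z\ge\varepsilon\delta,\qquad E(Q_+-Q_-)(V_+-V_-)=2\varepsilon Ef(\gamma_+-\gamma_-)^T\tilde X_2\le4\varepsilon\delta\Gamma.$$
Since $q_L'\le q_L$, we have $|Q_+-Q_-|\le(Q_++Q_-)|V_+-V_-|$. The Cauchy–Schwarz inequality then yields

$$\varepsilon^2\delta^2\le4\varepsilon\delta\Gamma\;E(Q_++Q_-)Z^2. \tag{17}$$

If $\Gamma>1/(2\sigma)$, the assertion follows from $\delta\le\sigma$. Otherwise fix either sign, and put $N=|\gamma_\pm^T\xi|$ and $\bar Q=q_L(E(V_\pm|\tilde X_1))$. Then $E(e^{2N}|\tilde X_1)\le2$, $E(Z^4|\tilde X_1)\le C\sigma^4$, and $\bar Qe^{-N}\le Q_\pm\le\bar Qe^N$ by (4). The Cauchy–Schwarz and Jensen inequalities give
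$$E(Q_\pm Z^2|\tilde X_1)\le C\sigma^2\bar Q\le\sqrt2\,C\sigma^2E(Q_\pm|\tilde X_1).$$
Hence $E(Q_++Q_-)Z^2\le C\sigma^2\varepsilon$, and (17) completes the proof. ■

### 3.2. *Predictors approximately satisfying Ruud's condition*

Let $P(Y=1|X)=q(X^T\beta)$ with slope $\tilde\beta\ne0$, and let $E|X|^2<\infty$. The KL projection is equivariant under invertible affine maps of the predictors. We may therefore assume that $E\tilde X=0$, $\mathrm{Var}\,\tilde X=I$ and $\tilde\beta=(1,0,\ldots,0)^T$, absorbing the intercept and scale of the index in $q$.

Take $k=1$, $U=\tilde X_1$, $\pi=q(U)$ and $\eta=\beta_1^*$. Then $\tilde\beta_2^*$ is the part of $\tilde\beta^*$ orthogonal to $\tilde\beta$, and Ruud's condition says exactly that $\delta_r=0$. Let $\alpha$ be the angle between $\tilde\beta^*$ and $\tilde\beta$ in these coordinates.

THEOREM 3.7 *Assume (6) with the norm $\|\cdot\|=\tau|\cdot|$.*

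*(i) If $\mathrm{Cov}(Y,U)\ne0$ and $B_r\le1/2$, then $\sin\alpha\le B_r/(4\tau|\mathrm{Cov}(Y,U)|)$.*

*(ii) Let $U$ have a log-concave density and let $\delta_\infty\le cs$. For every nondecreasing $q$ such that $q(U)$ is not a.s. constant, we have $\eta>0$ and*
$$\tan\alpha\le\frac{C\delta_\infty}{s\,\tau\max(1,\eta)}.$$

The bound in (ii) is uniform in the dimension, in the strength of the signal and in $P(Y=1)$.

*Proof.* (i) By (3), $|\mathrm{Cov}(Y,U)|=|\mathrm{Cov}(Q,U)|\le(\mathrm{Var}\,Q)^{1/2}\le|\tilde\beta^*|/4$. Theorem 3.1 gives $|\tilde\beta_2^*|\le B_r/\tau$.

(ii) Write $\delta=\delta_\infty$. A standardized log-concave variable satisfies $P(|U|>x)\le e^{1-x}$ [12, Section 5]. Hence $E(1+U^2)e^{|U|/2}\le C$ and, by Hölder's inequality, $E|U|\ge c$.

Monotonicity gives $\mathrm{Cov}(\pi,U)=E|q(U)-q(0)||U|$. On each half-line both factors are nondecreasing in $|U|$, and the conditional mean of $|U|$ is at least $E|U|/2$. Chebyshev's association inequality, applied on each half-line, yields

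$$\mathrm{Cov}(\pi,U)\ge\tfrac12E|U|\;E|q(U)-q(0)|\ge c\,E|\pi-E\pi|>0. \tag{18}$$

If $g=\|\tilde\beta_2^*\|=0$, then $\mathrm{Cov}(Q,U)=\mathrm{Cov}(\pi,U)>0$ forces $\eta>0$, and we are done. Let $g>0$ and write $h=a+bU$ in (9). Since $\tilde X_2$ is uncorrelated with $U$, the slope of $\ell$ is $-EmU$. Thus $|b-\eta|\le g\delta$. We first show that

$$g\le C\delta|b|/s. \tag{19}$$

Theorem 3.6 gives $g\le C\delta/s$, which settles the case $|b|\ge1/4$. It also allows us to assume $g\le1/4$. Let $|b|<1/4$ and $w_1=q_L'(a)$. By (4) and Jensen's inequality, $w_0\ge w_1/e$. So (15) gives

$$gw_1\le C\kappa/s. \tag{20}$$

On $\{|Z|\le|U|\}$ we have $|D|\le gw_1|U|e^{|U|/2}$ by (4). On the complement, $|DU|\le DZ$. Therefore $E|D|(1+|U|)\le C\kappa/s$. Also $|q_L(h)-q_L(a)|\le|b|w_1|U|e^{|U|/4}$. Together these give
$$N:=E|Q-q_L(a)|(1+|U|)\le C(|b|w_1+\kappa/s).$$
By (3), both $|E\pi-q_L(a)|$ and $\mathrm{Cov}(\pi,U)=E\{Q-q_L(a)\}U$ are at most $N$. With (18) this implies $E|\pi-Q|\le CN$. Hence
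$$\kappa=E(\pi-Q)m\le C\delta(|b|w_1+\kappa/s).$$
For $\delta/s$ small enough we get $\kappa\le C\delta|b|w_1$, and (20) gives (19).

Since $V$ is not constant, (3) and (18) yield
$$0<\mathrm{Cov}(Q,V)=b\,\mathrm{Cov}(\pi,U)+g\,\mathrm{Cov}(\pi,m)\le(b+C\delta g)\,\mathrm{Cov}(\pi,U).$$
By (19), both $C\delta g$ and $\delta g$ are at most $|b|/2$ when $\delta/s$ is small. It follows that $b>0$ and $\eta\ge b/2$. Thus $g\le C\delta\min(1,\eta)/s$, and the assertion follows from $\tan\alpha=g/(\tau\eta)$. ■

## 4. Examples

*Example* 4.1 (Vanishing nonlinearity with a diverging coefficient.) Take $g=\log T$ in Theorem 3.3(b). The inactive predictor differs from an independent random sign by at most $6(\log T)/T$. Nevertheless its coefficient is $\log T\to\infty$. So the theorem of [8] is not uniformly stable, even within probit models. Since $B_\infty$ stays bounded here, the constant $1/2$ in Theorem 3.1(i) cannot be replaced by an arbitrarily large one.

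*Example* 4.2 (The restriction on $\delta_\infty/s$ is needed.) Let $X_1$ be uniform on $[-1,1]$ and $m=\mathrm{sign}(|X_1|-1/2)$. Let $X_2=m+\xi$, with $\xi$ an independent symmetric sign, and take $\pi=q_L(2gm)$ for any $g>0$.

Then $\beta^*=(0,0,g)^T$. The first two normal equations hold by symmetry, and the third holds because $q_L(gX_2)=\pi$ whenever $X_2\ne0$. Here $s=1/2$ and $\delta_\infty\le1$, while $R^*\ge P(X_2=0)\log2=\frac12\log2$. As $g$ is arbitrary, neither Theorem 3.1(ii) nor Theorem 3.6(i) extends to $\delta_\infty\le2s$.

*Example* 4.3 (An almost randomized treatment with no effect.) Let $\tilde X_1$ be normal, of any dimension. Let $X_2\in\{0,1\}$ satisfy $P(X_2=1|\tilde X_1)\in[1/4,3/4]$, and let $\theta$ be the difference between the essential supremum and infimum of this probability.

With $\|v\|=|v|/4$ we can take $s=1/4$ and $\sigma=6$. Nonconstant affine functions of $\tilde X_1$ are unbounded, so $\delta_\infty=2\theta$. For $\theta$ below an absolute constant, Theorem 3.6 gives
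$$c\theta\le\sup_\pi|\beta_2^*|\le C\theta.$$
The largest spurious log odds ratio thus has the same order as the departure from randomization.

## 5. Conclusion

The vanishing of inactive coefficients under a linear regression is the limiting case of a dimension-free inequality. In general a small nonlinearity is amplified by $L/\log L$, or by $L$ beyond a threshold, and probit models attain both rates (Corollary 3.4). Log-concavity of the active predictors removes the amplification (Theorem 3.6). It also gives a version of Ruud's theorem that is stable uniformly over monotone responses (Theorem 3.7). We have not determined the best dependence on $s$, or the behaviour of $W(\delta,T)$ between the two ranges of Corollary 3.4.

## 6. Appendix

*Proof of Lemma 2.1.* Put $y=e^{-|x|}$. By convexity, $(1+y)\log(1+y)\le2y\log2$ on $[0,1]$. Hence
$$\frac{H(x)}{q_L'(x)}=\frac{(1+y)^2\log(1+y)}y+|x|(1+y)\le4\log2+|x|+e^{-1}\le|x|+4.$$

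Let $M=(2Y-1)V$. The loss is $\log(1+e^{-M})$, which is at least $q_L(-M)=|Y-Q|$. So $\rho\le R^*$. Multiplying (3) by $\beta^{*T}$ gives

$$EMq_L(-M)=0, \tag{21}$$

and therefore $R^*=EH(M)=EH(V)$.

Jensen's inequality for the probability measure with density $q_L'(V)/w$ gives
$$\exp\{E|V|q_L'(V)/w\}\le Ee^{|V|}q_L'(V)/w\le1/w.$$
Thus $E|V|q_L'(V)\le w\log(1/w)$. With $u=4+\log(1/w)$ we obtain $R^*\le uw$, and so $L\ge u-\log u\ge u/2$. It follows that $R^*\le2Lw$ and $u\le L+\log(2L)$.

For $K>0$, the maximum of $e^{-x}(K+x)$ over $x\in\mathbb R$ is $e^{K-1}$. Hence
$$q_L(-M)\Big(1+\frac MK\Big)=q_L'(M)(1+e^{-M})\Big(1+\frac MK\Big)\le q_L'(V)\Big(1+\frac{|V|+e^{K-1}}K\Big).$$
By (21) the left side has mean $\rho$. Therefore $\rho\le w\{1+(u+e^{K-1})/K\}$, and minimizing over $K$ gives $\rho\le\Lambda w$. ■

*Proof of Lemma 2.2.* Let $G=F(1)-F(-1)$, and let $A$ be the expected distance of $F(\zeta)$ from the interval $[F(-1),F(1)]$. Since $E\zeta=0$ and $F$ is increasing,
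$$\kappa=E|\zeta||F(\zeta)-F(0)|\ge E|F(\zeta)-F(0)|I\{|\zeta|\ge1\}\ge sG+A.$$
So $G+A\le\kappa/s$. Part (a) follows from $E|F(\zeta)-F(z)|\le G+A$.

By the mean value theorem, $q_L'(x+gz_0)=G/(2g)$ for some $|z_0|<1$. The map $y\mapsto y(1-y)$ is 1-Lipschitz on $[0,1]$. Hence both quantities in (b) are at most $G/(2g)+G+A$, which proves (b).

For (c), suppose first that $x>g$. Then $E\log(1+e^{x+g\zeta})\ge x>g$, and the bound follows from $F\le1$. If $x\le g$, then $F(-1)\le1/2$, so
$$G=(1-e^{-2g})F(1)\{1-F(-1)\}\ge\tfrac12(1-e^{-2g})F(1).$$
As $1/(1-e^{-y})\le1+1/y$ for $y>0$, we get $F(1)\le(2+1/g)G$. Finally, $EF(\zeta)\le F(1)+A\le(2+1/g)\kappa/s$. ■

*Proof of Lemma 3.5.* Put $w_0=Eq_L'(h)$ and $p_j=P(j-1/2\le h<j+1/2)$. Since $q_L(-|x|)\le2q_L'(x)$, the claim holds if $h\ge0$ a.s. or $h\le0$ a.s. This covers constant $h$. It also covers $p_0=0$, because the support of $h$ is an interval.

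Let $h$ have a log-concave density and let $p_0>0$. Note that $p_0\le w_0/q_L'(1/2)\le5w_0$. Convolution preserves log-concavity [12, Section 5], so $x\mapsto P(|h-x|\le1/2)$ is log-concave. Thus $p_1p_{-1}\le p_0^2$, and $p_{\pm j}\le p_0(p_{\pm1}/p_0)^j$ for $j\ge1$.

If $p_1\le p_0/2$, then $P(h\ge0)\le2p_0$, so $Eq_L(h)\le2w_0+2p_0\le12w_0$. If $p_{-1}\le p_0/2$, the same bound holds for $Eq_L(-h)$. In the remaining case $p_{\pm1}\le2p_0$, and
$$Ee^{-0.8|h|}\le p_0\sum_{j\in\mathbb Z}2^{|j|}e^{-0.8(|j|-1/2)}\le Cw_0,$$
because $2<e^{0.8}$. ■

## References

[1] F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4:384–414, 2010.

[2] Y. Chang, J. Y. Park, and G. Yan. Slope consistency of quasi-maximum likelihood estimator for binary choice models. arXiv:2505.02327.

[3] H. Chardon, M. Lerasle, and J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

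[4] M. A. Erdogdu, M. Bayati, and L. H. Dicker. Scalable approximations for generalized linear problems. arXiv:1611.06686.

[5] L. Goldstein and X. Wei. Non-Gaussian observations in nonlinear compressed sensing via Stein discrepancies. arXiv:1609.08512.

[6] C. Grivas, G. Kapetanios, Z. Psaradakis, V. Sarafidis, M. Vavra, and A. Ventouri. Nonlinear boosting with multiple testing in high-dimensional generalised linear models with binary responses. arXiv:2607.22440.

[7] P. Hall and K.-C. Li. On almost linearity of low dimensional projections from high dimensional data. *The Annals of Statistics*, 21:867–889, 1993.

[8] M. Kubkowski and J. Mielniczuk. Active sets of predictors for misspecified logistic regression. *Statistics*, 51:1023–1045, 2017.

[9] M. Kubkowski and J. Mielniczuk. Projections of a general binary model on a logistic regression. *Linear Algebra and its Applications*, 536:152–173, 2018.

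[10] M. Kubkowski and J. Mielniczuk. Selection consistency of Lasso-based procedures for misspecified high-dimensional binary model and random regressors. arXiv:1906.04175.

[11] K.-C. Li and N. Duan. Regression analysis under link violation. *The Annals of Statistics*, 17:1009–1052, 1989.

[12] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30:307–358, 2007.

[13] S. Mendelson. Learning without concentration. *Journal of the ACM*, 62(3), Article 21, 2015.

[14] A. B. Owen. Infinitely imbalanced logistic regression. *Journal of Machine Learning Research*, 8:761–773, 2007.

[15] P. A. Ruud. Sufficient conditions for the consistency of maximum likelihood estimation despite misspecification of distribution in multinomial discrete choice models. *Econometrica*, 51:225–228, 1983.

[16] R. D. Shah and P. Bühlmann. Double-estimation-friendly inference for high-dimensional misspecified models. arXiv:1909.10828.

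[17] C. Stein. Estimation of the mean of a multivariate normal distribution. *The Annals of Statistics*, 9:1135–1151, 1981.
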